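# Sharp Truncation Error for Andrews Plots with Optimal Spatial-Spectral Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rimerman and Strawn showed that Andrews plots with optimal spatial-spectral smoothing are limits of plots computed from finite tridiagonal matrices. We determine the error of this approximation up to absolute constants, simultaneously for every dataset, dimension, smoothing parameter and truncation degree. The computed plot is always within an absolute factor of the best approximation of the same degree. As the error tends to zero this factor is at most $\sqrt2+o(1)$, uniformly in all parameters, and $\sqrt2$ cannot be lowered. We also determine the order of the excess in the objective, and we locate a sharp threshold for the degree that an accurate plot requires.

## 1 Introduction

An Andrews plot [1] draws each point of a dataset in $\mathbb R^d$ as the graph of a function, so that Euclidean distances become distances in $L^2([0,1])$. Many linear isometries do this, and it is natural to prefer one whose curves are easy to read. The work [11] chooses among them by minimizing a mean quadratic variation. Rimerman and Strawn [9] remove the resulting rotational ambiguity by minimizing the mean over the dataset of
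$$\frac{\alpha}{4\pi^2}\|f'\|_{L^2}^2+\sum_{k\in\mathbb Z}|\hat f[k+1]-\hat f[k]|^2,\qquad\alpha>0 .$$

Their optimal plot $\Phi$ is built from the lowest $d$ eigenvectors of an infinite tridiagonal matrix. Their main result [9, Theorem 2] states that the plots $\Phi_N$ obtained by keeping the frequencies $|k|\le N$ converge to $\Phi$, and that the objective values converge. It states no rate. Its proof gives a polynomial rate, with constants depending on unspecified spectral gaps.

The matrix represents Mathieu's equation with $q=-4/\alpha$, and more is known in that setting. The work [5] gives an asymptotic formula for the error in a fixed eigenvalue as $N\to\infty$. The work [12] estimates the errors of individual Mathieu eigenvalues and eigenfunctions, and [7] treats eigenvalues of more general Jacobi matrices. General Rayleigh–Ritz theory [10] compares the error of an eigenvector with its best approximation, but loses an inverse spectral gap. Here the gaps tend to zero with $\alpha$, even within one symmetry class.

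The same matrix describes one plaquette of $U(1)$ lattice gauge theory. In that setting, [2] derives factorial decay of the error by perturbation theory. The work [3] gives sufficient cutoffs for a whole low-energy window at weak coupling. The work [6] proves upper and lower bounds for representing such a window and studies the displacement of its ordered energies. These last two works cover entire lattices, which we do not.

### 1.1 Our Contributions

Let $\tau_N$ be the least operator-norm distance from $\Phi$ to a linear map into the trigonometric polynomials of degree at most $N$. Theorem 2 gives explicit quantities $S,\kappa\ge0$ and $D\ge1$ such that
$$\|\Phi_N-\Phi\|\asymp\tau_N\asymp\frac{e^{-S}}{\sqrt D},\qquad \frac{\|\Phi_N-\Phi\|}{\tau_N}=\sqrt{1+e^{-2\kappa}}+O\big((1+S)^{-1/6}\big).$$
All constants are absolute. The only hypothesis is $2N+1\ge d$, without which $\Phi_N$ does not exist. For example, when $\alpha\ge1$ and $J=\lfloor d/2\rfloor$,
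$$\|\Phi_N-\Phi\|\asymp\frac{(2J)!}{\alpha^{N+1-J}\,(N+1-J)!\,(N+1+J)!}.$$

To our knowledge, neither the uniform two-sided formula nor the uniform comparison with $\tau_N$ was known. The formula determines the error itself, which is finer than determining the order of its logarithm or of the cutoff. It also controls the ordered eigenvectors that a plot needs, and not just their span. The comparison with $\tau_N$ cannot be obtained one eigenvector at a time: Section 4.3 shows that for a single eigenvector it fails by a factor of order at least $d^{1/6}$.

Our tools are classical: Prüfer angles, discrete Liouville–Green analysis (compare [4]), and the weighted Hilbert inequality of Montgomery and Vaughan [8]. We prove the uniform Liouville–Green estimates that we need.

### 1.2 Organization

Section 2 proves Theorem 1, which estimates individual eigenpairs. Section 3 combines these estimates to prove Theorem 2, and deduces the required degree in Corollary 1. Section 4 works out three parameter regimes, and Section 5 lists remaining questions.

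### 1.3 Notation

The letters $c,C$ denote positive absolute constants, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute. Functions are real and $1$-periodic, as the Fourier computations in [9] require.

We identify a real sequence $v\in\ell^2(\mathbb Z)$ isometrically with $\sum_kv[k](\cos2\pi kt+\sin2\pi kt)$. The functional above becomes $\langle Bv,v\rangle$, where
$$Bv[k]=-\Delta v[k]+\alpha k^2v[k],\qquad\Delta v[k]=v[k+1]-2v[k]+v[k-1].$$
Let $0<\lambda_1<\lambda_2<\cdots$ and $v_1,v_2,\dots$ be the eigenvalues and unit eigenvectors of $B$. Let $\mu_j,w_j$ be those of its compression to $|k|\le N$, with $w_j$ extended by zero. We always write $M=N+1$.

The odd block of each matrix is its even block with the first row and column deleted. By strict interlacing the eigenvalues are simple, and $v_j,w_j$ are even sequences for odd $j$ and odd sequences for even $j$ (see [9, Lemmas 2 and 3]). Since $0\le-\Delta\le4$, the min–max principle gives
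$$\alpha\lfloor j/2\rfloor^2\le\lambda_j\le\alpha\lfloor j/2\rfloor^2+4,\qquad\lambda_j\le\mu_j.\tag{1}$$

Let the $d\times n$ data matrix have singular values $\sigma_1\ge\dots\ge\sigma_d$ and left singular vectors $u_j$. Put
$$\Phi(x)=\sum_{j\le d}(u_j^Tx)v_j,\qquad\Phi_N(x)=\sum_{j\le d}(u_j^Tx)w_j,$$
with signs matched so that $\langle w_j,v_j\rangle\ge0$. By [9, Theorem 1], $\Phi$ minimizes the mean spatial-spectral quadratic variation (MSSQV). When the $\sigma_j$ are distinct and nonzero, every minimizer has this form. The two objective values are $\frac1n\sum\sigma_j^2\lambda_j$ and $\frac1n\sum\sigma_j^2\mu_j$.

If $Q$ projects onto $|k|>N$, then $\tau_N=\|Q\Phi\|$. Flipping the signs of both $v_j$ and $w_j$ changes neither $\tau_N$ nor $\|\Phi_N-\Phi\|$, so we take $v_j[k]>0$ for large $k$.

Finally, set
$$\kappa(u)=2\operatorname{arsinh}\big(\tfrac12\sqrt{u_+}\big),\qquad S_k(\lambda)=\sum_{i=0}^k\kappa(\alpha i^2-\lambda).$$
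On $u\ge0$ the function $\kappa$ is increasing and concave, with
$$2\cosh\kappa(u)=2+u,\qquad 1+u\le e^{\kappa(u)}\le2+u,\qquad \min\{1,\sqrt u\}\lesssim\kappa(u)\le\sqrt u .$$

## 2 Uniform Estimates for Eigenpairs in $\ell^2(\mathbb Z)$

A *solution* at energy $\lambda$ is a nonzero sequence with $\Delta f[k]=(\alpha k^2-\lambda)f[k]$ for all $k$. It is *decaying* if it is square summable at $+\infty$. Even, odd and decaying solutions are each unique up to scale, and can be chosen locally analytic in $\lambda$. For decaying solutions this follows from the resolvent of $B$ on a distant half-line.

We use two scales, the second for $\lambda\ge-\frac12$:
$$\eta(\lambda)=\min\Big\{1,\big(\alpha(|\lambda|+\sqrt\alpha)\big)^{1/6}\Big\},\qquad\frac1{\omega(\lambda)}=1+\frac{\log\big(2+(|\lambda-4|+\sqrt\alpha)^{-1}\big)}{\sqrt{\alpha(1+\lambda)}}.$$
With $\eta=\eta(\lambda)$, they satisfy
$$\#\{k\in\mathbb Z:|\alpha k^2-\lambda|\le U\}\lesssim U/\eta^3\quad\text{for }U\ge\eta^2,\tag{2}$$
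$$\alpha\le\eta^4\quad\text{and}\quad\alpha^2x^2\le\eta^6+\eta^4|\alpha x^2-\lambda|\quad\text{if }\eta<1,\tag{3}$$
$$\omega(\lambda)\lesssim\min\{1,\sqrt{\alpha(1+\lambda)}\}\lesssim\min\{\eta(\lambda),\eta(\lambda-4)\}^2,\tag{4}$$
$$\eta(\lambda')\asymp\eta(\lambda),\quad\omega(\lambda')\asymp\omega(\lambda)\quad\text{if }\lambda\ge0,\ |\lambda'-\lambda|\le\eta^2/2.\tag{5}$$

Indeed, the count in (2) is $\lesssim1+\min\{U/\sqrt{\alpha|\lambda|},\sqrt{U/\alpha}\}$, and (3) is immediate. For (4), treat $\lambda\le8$ and $\lambda>8$ separately. The first half of (5) follows from $\eta^2\le\lambda+\sqrt\alpha$. For the second half, the logarithms are $\asymp1$ unless $\alpha\le1$ and $2\le\lambda\le6$. In that case $|\lambda'-\lambda|\lesssim\alpha^{1/3}$, so each of $|\lambda-4|+\sqrt\alpha$ and $|\lambda'-4|+\sqrt\alpha$ is at most a constant times the $2/3$ power of the other.

For $0<\rho\le1$ define
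$$R_k^\rho(f)^2=\rho f[k]^2+\rho^{-1}(f[k+1]-f[k])^2 .$$

**Lemma 1.**

(a) *If $|\Delta f[i]|\lesssim\rho^2|f[i]|$ for $k<i\le l$, and $0\le l-k\lesssim1/\rho$, then $R^\rho_k(f)\asymp R^\rho_l(f)$.*

(b) *If $|\Delta f[i]|\lesssim\rho^2|f[i]|$ on $W=[k,k+1/\rho]$, then $R_k^\rho(f)^2\lesssim\rho^2\sum_{i\in W}f[i]^2$.*

(c) *Suppose $f\Delta f\ge\rho^2f^2$ on $W$, where either $W=[-k,k]$ and $f$ is even or odd, or $W=(k,\infty)$ and $f$ is square summable there. Then $\rho^2\sum_{i\in W}f[i]^2\le R^\rho_k(f)^2$.*

**Proof.** Each step in (a) acts on $(\rho^{1/2}f[i],\rho^{-1/2}(f[i+1]-f[i]))$ by two shears of size $O(\rho)$.

For (b), let $f_0$ be the affine sequence that agrees with $f$ at $k$ and $k+1$. On $W$ we have $|f-f_0|\le\rho^{-1}\sum_W|\Delta f|$. Hence $\sum_Wf^2\gtrsim\sum_Wf_0^2\asymp\rho^{-2}R_k^\rho(f)^2$.

For (c), summation by parts gives $\sum_Wf\Delta f\le2|f[k]|\,|f[k+1]-f[k]|$. $\square$

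The next lemma describes a solution beyond the turning point $\sqrt{\lambda/\alpha}$. Put
$$p_k(\lambda)=\min\{1,\eta(\lambda)+\kappa(\alpha k^2-\lambda)\}.$$

**Lemma 2.** *Let $\lambda>0$, $\eta=\eta(\lambda)$, $r=\sqrt{\lambda/\alpha}$ and $m=\lfloor r\rfloor$. The decaying solution with $z[m]=1$ satisfies $R^\eta_m(z)^2\asymp\eta$ and*
$$z[k]\asymp\big(\eta/p_k(\lambda)\big)^{1/2}e^{-S_k(\lambda)}\qquad(k\ge m).$$
*If $S_M(\lambda)\ge1$, then*
$$\sum_{m<k\le M}\frac1{z[k-1]z[k]}\asymp\eta^{-1}e^{S_N(\lambda)+S_M(\lambda)}.$$

**Proof.** By the maximum principle, $z$ is positive, decreasing and convex on $[m,\infty)$. For $k>m$ write $\kappa_k=\kappa(\alpha k^2-\lambda)$ and $e^{\theta_k}=z[k-1]/z[k]$. Then
$$e^{\theta_k}+e^{-\theta_{k+1}}=2\cosh\kappa_k .$$
The resulting continued fraction for $e^{\theta_k}$ increases with each $\kappa_i$, $i\ge k$, and equals $e^{\kappa_k}$ when they all agree. Hence $\kappa_k\le\theta_k\le\theta_{k+1}$. The recurrence also shows that $\epsilon_k=\theta_k-\kappa_k$ satisfies
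$$\epsilon_k\le e^{\epsilon_k}-1\le e^{-2\kappa_k}\min\{1,\epsilon_{k+1}+\kappa_{k+1}-\kappa_k\}.$$
The function $\kappa(\alpha x^2-\lambda)$ is concave on $[r,\infty)$ and vanishes at $r$. So $\kappa_{i+1}-\kappa_i\le\kappa_k/(k-r)$ for $i\ge k$, and
$$\sup_{i\ge k}\epsilon_i\le\frac{\kappa_k}{(e^{2\kappa_k}-1)(k-r)}\le\frac1{2(k-r)}.$$

Let $l=\lceil r+1/\eta\rceil$. The definition of $\eta$ gives $\min\{1,\kappa_l\}\asymp\eta$, and hence $\min\{1,\theta_l\}\asymp\eta$. It follows that $z[l+\lceil1/\eta\rceil]\le1-c$, and convexity gives $1-z[m+1]\gtrsim\eta$. Therefore $\min\{1,\theta_k\}\asymp p_k\asymp p_{k-1}$ for all $k>m$, and $R^\eta_m(z)^2\asymp\eta$.

Now compare $\epsilon_k$ with the telescoping quantity
$$\epsilon_k'=\tfrac12\log\frac{1-e^{-2\theta_{k+1}}}{1-e^{-2\theta_k}}.$$
By the mean value theorem there are $\kappa_k\le x\le\theta_k\le x'\le\theta_{k+1}$ with
$$2\epsilon_k\sinh x=2\cosh\theta_k-2\cosh\kappa_k=e^{-\theta_k}-e^{-\theta_{k+1}}=2\epsilon_k'\sinh x'.$$
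Thus
$$0\le\epsilon_k-\epsilon_k'\le\epsilon_k(\theta_{k+1}-\kappa_k)\coth\kappa_k\lesssim\frac1{\kappa_k(k-r)^2}.$$
The sum of these differences over $k\ge l$ is $O(1)$. The $O(1/\eta)$ earlier differences are each at most $\min\{1,\theta_l\}\lesssim\eta$. Summing the $\theta_k$ gives $-\log z[k]=S_k+\frac12\log(p_k/\eta)+O(1)$.

For the last claim put $F_k=e^{S_{k-1}+S_k}$, with $F_m=1$. The summands are $\asymp p_kF_k/\eta$, and $\min\{1,\kappa_k\}F_k\asymp F_k-F_{k-1}$ telescopes to $F_M-1\asymp F_M$. We have $p_k\asymp\min\{1,\kappa_k\}$ except at the $O(1/\eta)$ indices $k<l$. There $p_k\asymp\eta$, so these add only $O(F_M)$ to $\sum p_kF_k$. $\square$

To normalize eigenvectors we also need the mass before the turning point.

**Lemma 3.** *Let $\lambda\ge-\frac12$ and $\eta=\eta(\lambda)$, and let $m\ge0$ be an integer with $|\alpha m^2-\lambda|\lesssim\eta^2$. Let $z$ be a decaying solution, and $y$ an even or odd solution (even if $m=0$). Then*
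$$T:=\frac{\sum_{|k|\le m}y[k]^2}{2R_m^\eta(y)^2}+\frac{\sum_{k>m}z[k]^2}{R_m^\eta(z)^2}\asymp\frac1{\omega(\lambda)}.$$

**Proof.** Put $q_x=\lambda-\alpha x^2$, $\tilde q_x=4-q_x$, $\tilde y[k]=(-1)^ky[k]$ and $\tilde\eta=\eta(\lambda-4)$. Then $\Delta y=-qy$ and $\Delta\tilde y=-\tilde q\tilde y$.

The second term of $T$ is $O(\eta^{-2})$: use (2) and Lemma 1(a) while $q_k\ge-\eta^2$, and Lemma 1(c) afterwards. Also $T\gtrsim\eta^{-2}$. For $\eta<1$ this follows from (3) and Lemma 1(a,b), applied to $z$ at $m+1$. For $\eta=1$, the equation at $m$ gives $y[m+1]^2\lesssim\sum_{|k|\le m}y[k]^2$.

Fix a large absolute constant $K$, and then a sufficiently small absolute constant $\epsilon>0$.

*Two easy cases.* If $\alpha(1+\lambda)\ge\epsilon$, then $\omega\asymp\eta\asymp1$. Lemma 1(a) covers the $O(1)$ indices $|k|\le m$ with $q_k\le5$. Lemma 1(c), applied to $\tilde y$ with $\rho=1$, covers the others. So $T\asymp1$.

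Assume from now on that $\alpha(1+\lambda)<\epsilon$, so that $K\eta^2$ and $K\tilde\eta^2$ are small. If $\lambda<2K\eta^2$, then $|\lambda|\lesssim\eta^2$, whence $\omega\asymp\sqrt\alpha\asymp\eta^2$. Lemma 1(a) covers all of $[0,m]$ and gives $T\asymp\eta^{-2}$.

*The oscillatory interval.* In the remaining case,
$$Z=\{x\ge0:q_x\ge K\eta^2,\ \tilde q_x\ge K\tilde\eta^2\}$$
is an interval of length at least $2$. Put $c_x=1-q_x/2$ and $s_x=\sqrt{1-c_x^2}$, so that $s_x^2\asymp\min\{q_x,\tilde q_x\}$. By (3) at $\lambda$ and $\lambda-4$, on $Z$ we have $\alpha\lesssim s_x^4/K^2$ and $\alpha x\lesssim s_x^3/K$, with constants independent of $K$. Hence $q,\tilde q,s$ change by at most a factor $2$ within distance $2/s_x$ of $x\in Z$. Using (3) again, and then (2) on dyadic ranges,
$$\sum_{k\in Z}\Big(\frac\alpha{s_k^3}+\frac{\alpha^2(k+1)^2}{s_k^5}\Big)\lesssim\sum_{k\in Z}\Big(\frac{\eta^4}{q_k^{3/2}}+\frac{\tilde\eta^4}{\tilde q_k^{3/2}}\Big)\lesssim1.\tag{6}$$

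Write $y_k=y[k]$ and $y_k'=(y_{k+1}-y_{k-1})/2$, so that $y_{k\pm1}=c_ky_k\pm y_k'$. With $H_k=c_k/s_k$, define the adiabatic invariant and a corrected version of it:
$$A_k=s_ky_k^2+\frac{y_k'^2}{s_k},\qquad I_k=\frac{y_k^2}{s_{k+1}}-(H_k+H_{k+1})y_ky_{k+1}+\frac{y_{k+1}^2}{s_k}.$$
Substitution gives
$$I_k=A_k+P_k^+y_k^2-(H_{k+1}-H_k)y_ky_k',$$
$$I_{k-1}=A_k+P_k^-y_k^2-(H_k-H_{k-1})y_ky_k',$$
where
$$P_k^\pm=\frac{1-c_kc_{k\pm1}}{s_{k\pm1}}-s_k=\Big(s_k^2+\frac{(c_{k\pm1}-c_k)^2}{s_{k\pm1}^2}\Big)^{1/2}-s_k .$$
For $k\in Z$ we have $0\le P_k^\pm\lesssim\alpha^2(k+1)^2/s_k^3$ and $|H_{k\pm1}-H_k|\lesssim\alpha(k+1)/s_k^3$. The second difference of $H$ is at most a constant times the $k$th term on the left of (6). Since $y_k^2\le A_k/s_k$ and $|y_ky_k'|\le A_k$, both $I_k$ and $I_{k-1}$ equal $(1+O(1/K))A_k$, and $\sum_{k\in Z}|\log(I_k/I_{k-1})|\lesssim1$. So all $A_k$ with $k\in Z$ are comparable to one number $A$.

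*Adding up the mass.* We have $A_k\asymp R_k^{s_k}(y)^2$ if $c_k\ge0$, and $A_k\asymp R_k^{s_k}(\tilde y)^2$ if $c_k\le0$. At the right end of $Z$, $s_k\asymp\eta$. By (2) and Lemma 1(a), $A\asymp R_m^\eta(y)^2$, and the indices between $Z$ and $m$ carry mass $O(A/\eta^2)$.

If $0\notin Z$, then $s_k\asymp\tilde\eta$ at the left end of $Z$. By (2) and Lemma 1(a,c) for $\tilde y$, the indices between $0$ and $Z$ carry mass $O(A/\tilde\eta^2)$. By (4), both end contributions are $O(A/\omega)$.

The mass on $Z$ is $\lesssim A\sum_{k\in Z}1/s_k$. Conversely, Lemma 1(b) for $y$ or $\tilde y$ gives
$$A/s_k\lesssim s_k\sum_{k\le i\le k+1/s_k}y_i^2\qquad(k\in Z).$$
These windows lie in $[0,m]$, and $s$ varies by at most a factor $2$ on each. Summing gives $A\sum_{k\in Z}1/s_k\lesssim\sum_{0\le i\le m}y_i^2$.

It remains to evaluate
$$\sum_{k\in Z}\frac1{s_k}\asymp\int_Z\frac{dx}{s_x}=\int_{K\eta^2}^{\min\{\lambda,\,4-K\tilde\eta^2\}}\frac{dq}{\sqrt{\alpha q(4-q)(\lambda-q)}}.$$
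This is $\asymp(\alpha(1+\lambda))^{-1/2}$ for $\lambda\notin[2,6]$. For $\lambda\in[2,6]$ it is $\asymp\alpha^{-1/2}\log\big(2+(|\lambda-4|+\tilde\eta^2)^{-1}\big)$, and $\sqrt\alpha\le\tilde\eta^2\le|\lambda-4|+\sqrt\alpha$. In both cases it is $\asymp1/\omega$. $\square$

Write $\eta_j=\eta(\lambda_j)$ and $\omega_j=\omega(\lambda_j)$. Let $\delta_j$ be the distance from $\lambda_j$ to the nearest other eigenvalue of the same parity.

**Theorem 1.** *There is an absolute constant $S_*$ such that the following hold for all $\alpha>0$ and $j\ge1$.*

(a) *$\delta_j\gtrsim\omega_j$, and $\sum_{i:\,\lambda_j-t\le\lambda_i\le\lambda_j}\omega_i\gtrsim t$ for $0<t\le\eta_j^2/2$.*

(b) *$v_j[k]\asymp\big(\omega_j/p_k(\lambda_j)\big)^{1/2}e^{-S_k(\lambda_j)}$ for $k\ge\lfloor\sqrt{\lambda_j/\alpha}\rfloor$.*

(c) *If $S_M(\lambda_j)\ge S_*$, then $\mu_j-\lambda_j\le\delta_j/2$ and*
$$\mu_j-\lambda_j\asymp\omega_je^{-S_N(\lambda_j)-S_M(\lambda_j)},\qquad w_j[N]^2\lesssim\omega_j\,p_M(\lambda_j)\,e^{-2S_N(\lambda_j)}.$$

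**Proof.** Let $m=\lfloor\sqrt{\lambda_j/\alpha}\rfloor$ and $\eta=\eta_j$. By (1) and (3), $m\ge\lfloor j/2\rfloor$ and
$$0\le\lambda_j-\alpha m^2\le\min\{4,\alpha(2m+1)\}\lesssim\eta^2 .$$
Define the Prüfer angle of a solution $f$ by
$$\big(\eta^{1/2}f[m],\ \eta^{-1/2}(f[m+1]-f[m])\big)=R_m^\eta(f)\,(\sin\vartheta_f,\cos\vartheta_f).$$
Let $y$ be the solution with the parity of $v_j$, let $z$ be the decaying solution, and put $\Theta(\lambda)=\vartheta_y-\vartheta_z$. The eigenvalues of this parity are exactly the points where $\Theta\in\pi\mathbb Z$.

With a dot denoting $\partial_\lambda$, the quantity $W_k=\dot f[k]f[k+1]-f[k]\dot f[k+1]$ satisfies $W_k-W_{k-1}=f[k]^2$ and $\dot\vartheta_f=W_m/R^\eta_m(f)^2$. For $y$ we have $W_{-m-1}=-W_m$, and for $z$ we have $W_k\to0$. So Lemma 3 and (5) give
$$\dot\Theta(\lambda)\asymp1/\omega_j\qquad\text{for }|\lambda-\lambda_j|\le\eta^2/2.\tag{7}$$
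Together with (4) and (5), this proves (a). At $\lambda_j$ we have $\dot\Theta=1/(2R_m^\eta(v_j)^2)$. Thus $R^\eta_m(v_j)^2\asymp\omega_j$, and Lemma 2 proves (b).

For (c), put $\zeta=e^{-S_N(\lambda_j)-S_M(\lambda_j)}$ and consider $\lambda=\lambda_j+t$ with $0\le t\le K'\omega_j\zeta$. We choose the constant $K'$ below, and then take $S_*$ large in terms of it. For $k\le M$,
$$0\le S_k(\lambda_j)-S_k(\lambda)\le C+tS_k(\lambda_j)/\eta^2\le C+1.\tag{8}$$
Here (2) handles the terms with $\alpha i^2-\lambda_j\le\eta^2$, and concavity of $\kappa$ handles the others.

Let $m'=\lfloor\sqrt{\lambda/\alpha}\rfloor$ and normalize $z[m']=1$. Let $\chi$ be the solution with $\chi[m']=0$ and $\chi[m'+1]=1$. The Wronskian $z[k]\chi[k+1]-z[k+1]\chi[k]$ equals $1$. So Lemma 2 and (8) give
$$\Sigma:=\frac{\chi[M]}{z[M]}=\sum_{m'<k\le M}\frac1{z[k-1]z[k]}\asymp\frac1{\eta\zeta}.$$
By (2) and Lemmas 1(a) and 2, $R_m^\eta(z)\asymp\eta^{1/2}$ and $R_m^\eta(\chi)\asymp\eta^{-1/2}$. The solution $z-\chi/\Sigma$ vanishes at $M$. By these estimates and the Wronskian, its angle is $\vartheta_z+\psi(\lambda)$, where $\psi$ is continuous and $\psi\asymp\zeta$ with constants independent of $K'$.

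On the other hand, $\Theta(\lambda)-\Theta(\lambda_j)\asymp t/\omega_j$ by (7). For large $K'$, this quantity equals $\psi(\lambda)$ at some $t\asymp\omega_j\zeta$. There $y[M]=0$, so $\lambda_j+t$ is an eigenvalue of the compression. For large $S_*$ we also have $t\le\delta_j/2$.

The same argument applies to every $i\le j$ of this parity, and places an eigenvalue of the compression, of this parity, in each $(\lambda_i,\lambda_{i+2})$. Since $\mu_{i+2}\ge\lambda_{i+2}$ whenever it is defined, these eigenvalues are the $\mu_i$.

Finally, let $\mathbf e=e_M\pm e_{-M}$, with the sign given by the parity. Then $Bw_j=\mu_jw_j-w_j[N]\mathbf e$. Hence, for $i$ and $j$ of equal parity,
$$(\mu_j-\lambda_i)\langle w_j,v_i\rangle=2v_i[M]\,w_j[N].\tag{9}$$
Taking $i=j$ and using (b) gives the bound on $w_j[N]$. $\square$

## 3 Truncations of Optimal Spatial-Spectral Andrews Plots

In this section $\lambda=\lambda_d$ and $r=\sqrt{\lambda/\alpha}$. Define
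$$\Gamma=(\alpha M^2-\lambda)_+,\qquad\gamma=\min\{1,\Gamma\},\qquad\kappa=\kappa(\Gamma),$$
$$S=S_M(\lambda),\qquad D=1+\frac{\gamma^{3/2}}{\sqrt{\alpha(\lambda+\gamma)}},\qquad E=\frac{e^{-S}}{\sqrt D}.$$

**Theorem 2.** *For every $\alpha>0$, every $d\ge1$, every dataset in $\mathbb R^d$ and every $N\ge\lfloor d/2\rfloor$:*

(i) *$\|\Phi_N-\Phi\|\asymp\tau_N\asymp E$.*

(ii) *$\|\Phi_N-\Phi\|/\tau_N=\sqrt{1+e^{-2\kappa}}+O\big((1+S)^{-1/6}\big)$.*

(iii) *If $S\ge S_*$, then*
$$\mathrm{MSSQV}(\Phi_N)-\mathrm{MSSQV}(\Phi)\asymp\frac1n\sum_{j\le d}\sigma_j^2\,\omega_j\,e^{-S_N(\lambda_j)-S_{N+1}(\lambda_j)}.$$

The idea is that on each parity class $\Phi-\Phi_N$ is close to an explicit operator of rank one. The proof uses Lemmas 4, 5 and 6, which follow it.

We first record some relations among the parameters. If $\Gamma>0$, then $\alpha M=\sqrt{\alpha(\lambda+\Gamma)}$, so
$$\frac{D-1}{\sqrt\gamma}\le\frac\Gamma{\alpha M},\qquad M-r\le\frac\Gamma{\alpha M},\qquad S\le\kappa\,(M-r+1).\tag{10}$$
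The first relation is an equality when $\gamma<1$. The last $\lfloor\Gamma/(8\alpha M)\rfloor$ indices $k\le N$ have $\alpha k^2-\lambda\ge3\Gamma/4$. Therefore
$$S\ge S_N(\lambda+\Gamma/2)\ge cD-C.\tag{11}$$
In particular, $E\to0$ if and only if $S\to\infty$.

When $S\ge S_*$, put $h=\gamma/D$ and $\xi=h/\Gamma\asymp e^{-\kappa}/D$. After enlarging $S_*$, we then have
$$\eta_d^2\le\gamma,\qquad\xi\le S^{-2/3},\qquad\text{and if }\gamma<1:\quad D\ge2,\quad M-r\ge\gamma^{-1/2}.\tag{12}$$
Indeed, $\Gamma\le\eta_d^2$ would give $S\lesssim1$ by (2). If $\gamma<1$, then (10) gives $S\le\sqrt\gamma(M-r)+1\le D$. If $\gamma=1$, it gives $S\le\Gamma^{3/2}D$.

Write $a_i=2v_i[M]$, $b_j=w_j[N]$ and $t_j=\lambda-\lambda_j$. Call $i$ *low* if $\lambda_i\le\lambda+\Gamma/2$, and *high* otherwise. Let $\Pi$ project onto the high eigenvectors. For a fixed parity, with $\mathbf e=e_M\pm e_{-M}$, define
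$$G=(B-\lambda)^{-1}\Pi\mathbf e,\qquad g=(\Gamma-\Delta)^{-1}\mathbf e,\qquad g[k]=\frac{e^{-\kappa|k-M|}\pm e^{-\kappa|k+M|}}{2\sinh\kappa}.$$
We have $\kappa M\ge S$, $e^\kappa\asymp\Gamma/\gamma$ and $\sinh\kappa\asymp\Gamma/\sqrt\gamma$. Summing geometric series gives
$$\|g\|\asymp\frac{\gamma^{1/4}}\Gamma,\qquad\frac{\|g\|}{\|Qg\|}=\sqrt{1+e^{-2\kappa}}+O(e^{-S}),\qquad h\sqrt\gamma\,e^{-2S_N(\lambda)}\|g\|^2\asymp E^2.\tag{13}$$

**Proof of Theorem 2.** Part (iii) follows from Theorem 1(c), because $S_M(\lambda_j)\ge S$ for $j\le d$. For the other parts, suppose first that $S\ge S_*$. Restrict all indices to one parity and expand each $w_j$, $j\le d$, in the $v_i$ by (9).

*Low off-diagonal coefficients.* The Montgomery–Vaughan inequality [8] states that, for finitely many real numbers $\lambda_i$ with $0<\delta_i\le\min_{j\ne i}|\lambda_i-\lambda_j|$ and complex $x_i$,
$$\Big|\sum_{i\ne j}\frac{x_i\bar x_j}{\lambda_i-\lambda_j}\Big|\le\frac{3\pi}2\sum_i\frac{|x_i|^2}{\delta_i}.$$
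So the antisymmetric matrix with off-diagonal entries $\sqrt{\delta_i\delta_j}/(\lambda_j-\lambda_i)$ has norm $O(1)$. For $j\le d$, replacing $\lambda_j$ by $\mu_j$ changes an entry by at most $\delta_i^{1/2}\delta_j^{3/2}/(\lambda_i-\lambda_j)^2$.

This perturbation also has norm $O(1)$. To see this, let $U_i$ be the disjoint intervals of length $\delta_i$ centered at $\lambda_i$, and let $f=\sum|x_i|\delta_i^{-1/2}\mathbf 1_{U_i}$. For $s\in U_j$,
$$\sum_{i\ne j}\frac{\delta_j\delta_i^{1/2}|x_i|}{(\lambda_i-\lambda_j)^2}\lesssim\int\frac{\delta_jf(u)\,du}{\delta_j^2+(u-s)^2}\lesssim f^*(s),$$
where $f^*$ is the Hardy–Littlewood maximal function. Square, integrate over $U_j$, sum over $j$, and use $\|f^*\|_2\lesssim\|f\|_2$.

By Lemma 4, the matrix $(\langle w_j,v_i\rangle)$ with $i$ low, $j\le d$ and $i\ne j$ therefore has squared norm
$$\lesssim\max_{i\text{ low}}\frac{a_i^2}{\delta_i}\cdot\max_{j\le d}\frac{b_j^2}{\delta_j}\lesssim\xi^{1/2}E^2.$$

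*High coefficients.* Theorem 1(c) and Lemma 4(a) give $\mu_j-\lambda_j\lesssim he^{-S}$. So $\mu_j\le\lambda+\Gamma/4$ and $|\mu_j-\lambda|\le h+t_j$ once $S_*$ is large. For high $i$ it follows that
$$\frac1{\lambda_i-\mu_j}=\frac{1+O(\min\{1,(h+t_j)/\Gamma\})}{\lambda_i-\lambda}.$$
Hence $\|\Pi w_j+b_jG\|^2\lesssim\xi^{1/2}(1+t_j/h)^{1/2}b_j^2\|G\|^2$. Lemmas 4(a) and 5, with (13), now give
$$\sum_{j\le d}\|\Pi w_j+b_jg\|^2\lesssim\xi^{1/2}E^2,\qquad\|b\|\,\|g\|\lesssim E.$$

*Diagonal coefficients.* The two preceding steps give
$$0\le1-\langle w_j,v_j\rangle\le\sum_{i\ne j}\langle w_j,v_i\rangle^2\lesssim E^2\lesssim\xi^{1/2}E,$$
where the last step uses $E\le D^{-1/2}e^{-\kappa}$.

*Combining the estimates.* For every unit vector $x$ indexed by this parity class,
$$\sum_jx_j(v_j-w_j)=\langle b,x\rangle\,g+O(\xi^{1/4}E)\qquad\text{in }\ell^2 .$$
Applying $Q$ removes the $w_j$. So on this class
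$$\|\Phi-\Phi_N\|=\|b\|\|g\|+O(\xi^{1/4}E),\qquad\|Q\Phi\|=\|b\|\|Qg\|+O(\xi^{1/4}E).$$
Both operators are orthogonal direct sums over the two classes. Taking maxima and using (12) and (13), we obtain $\|\Phi-\Phi_N\|\lesssim E$ and
$$\|\Phi-\Phi_N\|=\sqrt{1+e^{-2\kappa}}\,\tau_N+O(S^{-1/6}E).$$
Lemma 6 gives $\tau_N\gtrsim E$, and always $\tau_N\le\|\Phi-\Phi_N\|$. This proves (i) and (ii) when $S\ge S_*$.

Now suppose $S<S_*$. Then $E\asymp1$ by (11), and $\tau_N\le\|\Phi-\Phi_N\|\le2$. It suffices to show $\tau_N\gtrsim1$. Let $N'>N$ be least with $S_{N'+1}(\lambda)\ge S_*$. Then $\alpha N'^2-\lambda\le C$, while $\lambda\le\alpha(N'-1)^2+4$ by (1). Hence $\alpha N'\lesssim1$, and so $S_{N'+1}(\lambda)\lesssim1$. Lemma 6 and (11) give $\tau_N\ge\tau_{N'}\gtrsim1$. $\square$

**Discussion.** Part (i) remains true if $E$ is evaluated at the computed eigenvalue $\mu_d$ in place of $\lambda_d$. For $S\ge S_*$ this follows from (8) and $\mu_d-\lambda_d\le\Gamma/4$. Otherwise both versions of $E$ are $\asymp1$, because (11) holds at any positive energy. So the finite matrix alone determines the order of its own error.

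In the three remaining lemmas we assume $S\ge S_*$.

**Lemma 4.**

(a) *For $j\le d$ we have $\omega_j\lesssim h$ and $b_j^2/\delta_j\lesssim\sqrt\gamma\,e^{-2S_N(\lambda)}$. Moreover,*
$$\sum_{j\le d}(1+t_j/h)^{1/2}b_j^2\lesssim h\sqrt\gamma\,e^{-2S_N(\lambda)}.$$

(b) *For low $i$ we have $a_i^2/\delta_i\lesssim\xi^{1/2}D^{-1}\gamma^{-1/2}e^{-2\kappa}$. If $\xi$ is below a suitable absolute constant, then $\sum_{i\text{ low}}a_i^2\lesssim\xi^2\sqrt\gamma$.*

**Proof.** (a) We have
$$h\asymp\min\{\gamma,\sqrt{\alpha(1+\lambda/\gamma)}\}.\tag{14}$$
So (4) and (12) give $\omega_j\lesssim h$. Since $\omega_j\lesssim\delta_j$, it follows that $\sum_{j\le d,\,t_j\le t}\omega_j\lesssim h+t$.

Let $0\le t<\lambda$ and $t'=\min\{t,1\}$, and lower the energy from $\lambda$ to $\lambda-t$. At least $(D-1)/(2\sqrt\gamma)-1$ indices $0\le k\le N$ satisfy $0<\alpha k^2-\lambda<\gamma$. Each of their terms in $S_N$ grows by at least $\kappa(\gamma+t')-\kappa(\gamma)\gtrsim t'/\sqrt{\gamma+t'}$. Because $D\ge2$ or $\gamma=1$, their total growth is at least
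$$cD\min\{t'/\gamma,\sqrt{t'/\gamma}\}-C\ge c\sqrt{t'/h}-C'.$$
By (1), the term $k=\lfloor r\rfloor$ grows by at least $\kappa(t-4)\ge\log(1+t)-C$. Also $p_M(\lambda-t)\lesssim\sqrt{\gamma(1+t'/h)}$. Since $(1+t'/h)(1+t)\ge1+t/h$, we obtain
$$p_M(\lambda-t)\,e^{-2S_N(\lambda-t)}\lesssim(1+t/h)^{-2}\sqrt\gamma\,e^{-2S_N(\lambda)}.$$
Summing over dyadic ranges of $1+t_j/h$ gives
$$\sum_{j\le d}(1+t_j/h)^{1/2}\omega_j\,p_M(\lambda_j)\,e^{-2S_N(\lambda_j)}\lesssim h\sqrt\gamma\,e^{-2S_N(\lambda)}.\tag{15}$$
The last two displays and Theorem 1 prove (a).

(b) For low $i$ we have $p_M(\lambda_i)\gtrsim\sqrt\gamma$ and $\kappa(\alpha M^2-\lambda_i)\ge\kappa-\log2$. So Theorem 1(b) gives
$$a_i^2\lesssim\gamma^{-1/2}e^{-2\kappa}\,\omega_ie^{-2S_N(\lambda_i)}.\tag{16}$$
Put $V_i=\omega_i\delta_i^{-1}e^{-2S_N(\lambda_i)}\lesssim(1+\delta_i)^{-1}e^{-2S_N(\lambda_i)}$. By (11), $V_i\lesssim e^{-cD}$.

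We claim that also $V_i\lesssim1/(1+\Gamma)$. Let $J=\lfloor i/2\rfloor$. By (1), $\alpha(M^2-J^2)\ge\Gamma/2$, so $J\le N$. If $J=N$, then (1) gives $\delta_i+4\ge\alpha(2N+1)/3\ge\Gamma/6$. If $J<N$, then
$$\alpha N^2-\lambda_i+4\ge\alpha(N^2-J^2)\ge\tfrac14\alpha(M^2-J^2)\ge\Gamma/8,$$
so $e^{-S_N(\lambda_i)}\lesssim1/(1+\Gamma)$. This proves the claim. The geometric mean of the two bounds is $\lesssim\xi^{1/2}/D$, which gives the first assertion.

Let $d'\ge d$ be the largest low index. By (11), $S_M(\lambda_{d'})\ge\kappa+cD-C$, and this exceeds $S_*$ when $\xi$ is small. Then (15) applies with $d'$ in place of $d$, and the corresponding values of $h$ and $\gamma$ are at most the present $\gamma$. It gives $\sum_{i\le d'}\omega_ie^{-2S_N(\lambda_i)}\lesssim\gamma e^{-cD}$. Now (16) proves the second assertion. $\square$

**Lemma 5.** *$\|G-g\|\lesssim\xi^{1/2}\|g\|$.*

**Proof.** Write $B-\lambda=(\Gamma-\Delta)+Y$, where $Y$ multiplies by $\alpha(k^2-M^2)$. Put $g_2=(\Gamma-\Delta)^{-1}g$. The convolution kernel of $\Gamma(\Gamma-\Delta)^{-2}$ is
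$$\frac{\Gamma(|l|+\coth\kappa)e^{-\kappa|l|}}{4\sinh^2\kappa}\lesssim(1+\sqrt\gamma\,|l|)\frac{e^{-\kappa|l|}}{2\sinh\kappa}.$$
We have $|Y[\pm M+l]|\le\alpha|l|(2M+|l|)$, which vanishes at $l=0$, and $M\ge\gamma^{-1/2}$. Summing over $l\ne0$ gives
$$\|Yg\|+\Gamma\|Yg_2\|\lesssim\alpha M\gamma^{-1/2}e^{-\kappa}\|g\|\lesssim h\|g\|.$$
The last step amounts to $\alpha MD\lesssim\sqrt\gamma\,\Gamma$. This follows from (10), using $D\ge2$ if $\gamma<1$, and $\alpha M\le\Gamma+4$ (from (1)) if $\gamma=1$.

Since $(B-\lambda)g=\mathbf e+Yg$ and $B-\lambda\ge\Gamma/2$ on the range of $\Pi$, we get $\|G-\Pi g\|\lesssim\xi\|g\|$. In particular $\|G\|\le(1+C\xi)\|g\|$, which settles the lemma unless $\xi$ is small.

For small $\xi$, Lemma 4(b) and (13) give $\|(I-\Pi)\mathbf e\|\,\|g_2\|\lesssim\xi\|g\|^2$. Therefore
$$\langle G,g\rangle=\langle\Pi\mathbf e,g_2\rangle-\langle G,Yg_2\rangle=\langle\mathbf e,g_2\rangle+O(\xi\|g\|^2)=(1+O(\xi))\|g\|^2.$$
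Expanding $\|G-g\|^2$ completes the proof. $\square$

**Lemma 6.** *$\tau_N\gtrsim E$.*

**Proof.** We first find a set $\mathcal J\subset\{1,\dots,d\}$ such that
$$\Omega:=\sum_{j\in\mathcal J}\omega_j\gtrsim h,\qquad t_j\le\gamma\quad\text{and}\quad S_M(\lambda_j)\le S+C\quad(j\in\mathcal J).$$
Suppose that $\lambda\notin[3,5]$, and that $\gamma=1$ or $\lambda\le\gamma$. Then (14) gives $h\lesssim\omega_d$, and $\mathcal J=\{d\}$ works.

In every other case $\gamma\le\lambda$, and either $\Gamma=\gamma$ or $\lambda\in[3,5]$. Then
$$\int_r^M\kappa'(\alpha x^2-\lambda)\,dx=\int_0^\Gamma\frac{du}{2\sqrt{\alpha(\lambda+u)u(4+u)}}\lesssim\sqrt{\frac\gamma{\alpha\lambda}}\lesssim\frac1h .$$
Also $h\lesssim\min\{1,\sqrt{\alpha\lambda/\gamma}\}\lesssim\eta_d^2$ by (12). Take $\mathcal J=\{j\le d:t_j\le ch\}$, with $ch\le\eta_d^2/2$. Theorem 1(a) gives $\Omega\gtrsim h$. In $S_M(\lambda_j)-S$, the terms with $k\le r+1$ total $O(1)$, by (2) and $\kappa(u+t_j)-\kappa(u)\le\eta_d$. By concavity, the other terms total at most $t_j$ times the integral above. So $\mathcal J$ has the required properties.

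Now let $M\le k<M+\gamma^{-1/2}$. If $\gamma=1$, this means $k=M$. If $\gamma<1$, then $k-r\le2(M-r)$ by (12), so $\alpha k^2-\lambda\le4\gamma$. In both cases $p_k(\lambda_j)\lesssim\sqrt\gamma$ and $S_k(\lambda_j)\le S+C$ for $j\in\mathcal J$.

The vector $f=\sum_{j\in\mathcal J}\sqrt{\omega_j}\,v_j$ lies in the range of $\Phi$ and has $\|f\|^2=\Omega$. The tails of the $v_j$ are all positive, so Theorem 1(b) gives $f[k]\gtrsim\Omega\gamma^{-1/4}e^{-S}$ at these indices. Hence
$$\tau_N^2\ge\|Qf\|^2/\Omega\gtrsim\Omega\gamma^{-1}e^{-2S}\gtrsim E^2.\qquad\square$$

### 3.1 The degree required for a given accuracy

The first estimate below is a cutoff law of the kind studied for gauge theories in [3, 6]. The second identifies the leading constant when $\log(1/\varepsilon)=o(d)$.

**Corollary 1.** *Let $\varepsilon>0$ be below a suitable absolute constant and put $L=\log(1/\varepsilon)$. Let $N_\varepsilon$ be the least $N$ with $\|\Phi_N-\Phi\|\le\varepsilon$, or the least $N$ with $\tau_N\le\varepsilon$. With either definition,*
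$$N_\varepsilon+1\asymp d+\alpha^{-1/4}\sqrt{d+L}+\frac L{\log(2+\sqrt\alpha L)}.$$
*If $L\le d$, then*
$$1<\frac{N_\varepsilon+1}{\sqrt{\lambda_d/\alpha}}\le1+C\Big(\frac Ld\Big)^{2/3}.$$

**Proof.** If $2N+1<d$, then $\tau_N=1$. Otherwise, Theorem 2 and (11) show that $S\ge L/2$ is necessary for accuracy $\varepsilon$, and $S\ge2L$ is sufficient. In particular $M>r$ is necessary.

Next, $r\asymp d+\alpha^{-1/4}\sqrt d$ for $d\ge2$, and the upper bound also holds for $d=1$. For $\alpha d^2\ge1$ this follows from (1). Otherwise take $l=\lceil\alpha^{-1/4}\sqrt d\rceil$. Neumann and Dirichlet bracketing on $[-l,l]$ gives
$$\min\Big\{\alpha l^2,\,4\sin^2\frac{\pi(d-1)}{4l+2}\Big\}\le\lambda_d\le\alpha l^2+4\sin^2\frac{\pi d}{4l+4},$$
which proves the claim.

We always have $S\lesssim M\log(1+\sqrt\alpha M)$. When $M\ge4r$, the terms with $k\ge M/2$ give the reverse bound. The positive root of $x\log(1+\sqrt\alpha x)=L$ is $\asymp\alpha^{-1/4}\sqrt L+L/\log(2+\sqrt\alpha L)$. This proves the first estimate.

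For the second, take $M=\lceil(1+\theta)r\rceil$. The terms with $k\ge(1+\theta/2)r$ give
$$S\gtrsim\theta r\min\{1,\sqrt{\theta\lambda}\}\gtrsim d\min\{\theta,\theta^{3/2}\}.$$
So $\theta=C(L/d)^{2/3}$ suffices. The rounding is absorbed because $\theta r\gtrsim1$. $\square$

## 4 Examples

### 4.1 Strong spatial smoothing

Let $\alpha\ge1$ and $J=\lfloor d/2\rfloor$. Then $D\le2$, and the terms of $S$ with $k\le J$ vanish. For $k>J$ put $x_k=\alpha(k^2-J^2)\ge(k-J)^2$. By (1), $\kappa(\alpha k^2-\lambda_d)=\log x_k+O(1/x_k)$, and these errors have a bounded sum. Theorem 2 gives
$$\|\Phi_N-\Phi\|\asymp\prod_{k=J+1}^{N+1}\frac1{x_k}=\frac{(2J)!}{\alpha^{N+1-J}(N+1-J)!\,(N+1+J)!}.$$
The breast cancer dataset plotted in [9] has $d=30$. With $\alpha=1$ and $N=20$, the right side is about $10^{-12}$.

### 4.2 Weak spatial smoothing

Fix $d$, let $\alpha\to0$, and take $M=\lceil\alpha^{-1/3}\rceil$. Then $\lambda_d\lesssim d\sqrt\alpha$, so $\Gamma\sim\alpha^{1/3}$ and $D\asymp\alpha^{-1/6}$. Thus $\kappa\to0$, and $S\to\infty$ by (11). Theorem 2 gives $\|\Phi_N-\Phi\|/\tau_N\to\sqrt2$ while $\tau_N\to0$. So the constant $\sqrt2$ is best possible.

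### 4.3 A single eigenvector

Let $\alpha=d^{-3}$ with $d$ large. Then $\lambda_d\asymp d^{-1/2}$, $\omega_d\asymp d^{-3/2}$ and $\eta_d^2\asymp d^{-7/6}$. Take the least $N$ with $S\ge S_*$. As at the end of the proof of Theorem 2, $S\asymp1$. So $\Gamma\asymp\eta_d^2$ by (11) and (12).

The first step in the proof of Lemma 3 gives $\|Qv_d\|^2\lesssim\omega_d/\eta_d^2\asymp d^{-1/3}$. On the other hand, (7) and Theorem 1 give
$$\lambda_d-\lambda_{d-2}\asymp\mu_d-\lambda_d\asymp\omega_d,\qquad v_{d-2}[M]\asymp v_d[M].$$
By (9), $|\langle w_d,v_{d-2}\rangle|\asymp\langle w_d,v_d\rangle$, so $\|w_d-v_d\|\asymp1$. This error exceeds the best approximation error of $v_d$ by a factor $\gtrsim d^{1/6}$. The uniform comparison in Theorem 2 is therefore a property of the whole plot.

## 5 Conclusion

The truncation of Rimerman and Strawn is optimal, up to an absolute factor, among all linear plots of the same degree, and its error has one description across all parameters. We have not computed the absolute constants. It would be useful to know the supremum of $\|\Phi_N-\Phi\|/\tau_N$, which by Theorem 2 and Section 4.2 is finite and at least $\sqrt2$.

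Our results measure error in $L^2([0,1])$, the norm that the plots preserve. A viewer also sees pointwise differences, and we leave open whether the same uniform optimality holds in $L^\infty([0,1])$. We also leave open which penalties other than $\alpha k^2$ share it.
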